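\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\K{\mathcal{K}}
\newcommand\E{\mathbb{E}}
\newcommand\ee{\mathrm{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\artanh}{artanh}

\title{The optimal linear rate for strongly monotone affine variational inequalities: lower bounds and a double inertial Faber projection algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
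Training an extreme learning machine (ELM) with an $l_1$ constraint is a variational inequality with an affine operator $F(x)=Mx+\xi$. Adegoke, Jolaoso and Oduwole treat it with a double inertial extragradient algorithm. In this paper, we determine how far their linear rate can be improved for affine operators, in the worst case over all dimensions, when $F$ is accessed only through its values. Suppose that the numerical range of $M$ lies in a known compact convex set $\Omega$ in the open right half-plane, symmetric about the real axis and not a single point. Let $q=\ee^{-g(0)}$, where $g$ is the Green function of the complement of $\Omega$. No method, even a randomized one, guarantees a relative error below $q^n$ after $n$ evaluations. We construct an algorithm, with one evaluation and one projection per iteration, whose relative error is at most $2q^n/(1-q^{n+1})$ on every closed convex set. Thus convex constraints do not change the optimal rate. For symmetric $M$ with spectrum in $[\kappa,L]\subset(0,\infty)$, the algorithm is exactly minimax at every iteration, and the lower bound holds on the $l_1$ ball even for matrices with only two distinct eigenvalues. For a truncated sector of half-angle $\theta$, the optimal number of evaluations per digit has order $(L/\kappa)^{\pi/(2\pi-2\theta)}$ as $L/\kappa\to\infty$. For the same sector with $\kappa=0$, the optimal residual has order $n^{-(2-2\theta/\pi)}$.
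\end{abstract}

\section{Introduction}

An extreme learning machine (ELM) \cite{Huang} is a network with one hidden layer whose hidden weights are drawn at random and then kept fixed. Training is therefore a least squares problem in the output weights. An $l_1$ penalty or constraint is often added to make these weights sparse, and the resulting problem is commonly solved by the fast iterative shrinkage thresholding algorithm (FISTA) \cite{BT}.

Adegoke, Jolaoso and Oduwole \cite{AJO} proposed to treat the training problem as a variational inequality. Their algorithm, called GAME, adds two inertial steps, a relaxation step and a self-adaptive stepsize to Tseng's method \cite{Tseng00}. They state an R-linear rate for strongly pseudomonotone Lipschitz operators, and they report fewer iterations than FISTA. Both of their experiments concern affine operators. The ELM operator has a symmetric matrix, while their test operator has a matrix $RR^\top+S+D$ with a skew-symmetric part $S$. This raises the question of the best rate that any choice of inertia, relaxation or stepsize, or any other method, can reach on such problems.

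Without constraints, the answer is classical. The error of a Krylov method is a polynomial in the matrix applied to the initial error, and the best rate is given by a conformal map. However, a single active projection destroys this polynomial structure. The general guarantees for projection methods that we know of are proved for nonlinear operators, and they are weaker than the polynomial rates. They lose a factor of two in the number of iterations for symmetric matrices, and a power of the condition number for matrices with numerical range in a sector.

In this paper, we show that these losses can be avoided. For strongly monotone affine operators with numerical range in a known convex set, the best rate for linear equations is attained on every closed convex feasible set, with one evaluation and one projection per iteration. The upper and lower bounds on the minimax error differ by a factor of less than three, and for symmetric matrices they coincide. We also show that constraints do remove one advantage of linear equations: on the $l_1$ ball, gaps in the spectrum of a symmetric positive definite matrix are of no help in the worst case.

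The paper is organized as follows. Section 2 describes the problem, earlier work and the tools we need. Section 3 contains the algorithm, its convergence analysis and the lower bounds. Section 4 works out the rates for three classes of operators, and Section 5 concludes.

\section{Extreme learning machine and affine variational inequalities}

\subsection{Problem to be considered}

Let $\K\subset\R^N$ be nonempty, closed and convex, and let $F(x)=Mx+\xi$ with $M\in\R^{N\times N}$ and $\xi\in\R^N$. We seek $s^*\in\K$ such that
\begin{equation}\label{vi}
\langle F(s^*),s-s^*\rangle\ge0\qquad\forall s\in\K,
\end{equation}
and we write $VI(F,\K)$ for the set of solutions. For a hidden layer matrix $\mathbf H$ and a target $\boldsymbol y$, the training problem of \cite{AJO} is
\begin{equation}\label{elm}
\min_{\|\boldsymbol\beta\|_1\le1}\ \|\mathbf H\boldsymbol\beta-\boldsymbol y\|^2 .
\end{equation}
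This is \eqref{vi} on the unit $l_1$ ball, with $M=\mathbf H^\top\mathbf H$ and $\xi=-\mathbf H^\top\boldsymbol y$.

We describe classes of operators by the numerical range
\[
W(M)=\{v^*Mv:\ v\in\CC^N,\ \|v\|=1\}.
\]
It contains the spectrum, and for a normal matrix it is the convex hull of the spectrum. Also, $\|M\|\le2\max_{z\in W(M)}|z|$. We call a set $\Omega\subset\CC$ \emph{admissible} if it is compact, convex, symmetric about the real axis and has more than one point. We then put $\kappa=\min_{z\in\Omega}\re z$, and note that $\kappa\in\Omega$. If $W(M)\subset\Omega$ and $\kappa>0$, then $F$ is $\kappa$-strongly monotone and \eqref{vi} has a unique solution.

A \emph{method with $n$ evaluations} is given $\Omega$, a complete description of $\K$ and a starting point $s_0\in\K$. It chooses $n$ points of $\R^N$ one after another, observes $F$ at each of them, and returns a point $\hat s\in\R^N$. Each choice may be any measurable function of the previous answers and of a random seed. Projections and all other computations are free, but there is no other access to $M$, $M^\top$ or $\xi$. For example, $n$ iterations of GAME with both starting points equal to $s_0$ form a method with $2n$ evaluations. For $\kappa>0$, the minimax error is
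\[
\mathcal E_n(\Omega)=\inf_{\text{methods}}\ \sup\ \frac{\E\|\hat s-s^*\|}{\|s_0-s^*\|},
\]
where the supremum is over all $N$, $\K$, $s_0\neq s^*$ and $F$ with $W(M)\subset\Omega$.

\subsection{A polynomial approach}

For $\K=\R^N$ and symmetric $M$, the Chebyshev iteration \cite{GV} is optimal among deterministic methods \cite{Nem}. For nonsymmetric $M$, its role is played by the Faber polynomials $\Phi_n$ of a set containing the numerical range \cite{Eier}. Beckermann \cite{Beck} proved that $\|\Phi_n(M)\|\le2$ for convex sets and deduced a bound for GMRES. Azizian et al.\ \cite{Aziz} applied polynomial approximation in the complex plane to unconstrained games. Shugart and Altschuler \cite{SA} used Green functions to study the best rates for unconstrained quadratic min-max problems and the associated variational inequalities.

With constraints, extragradient methods need $O(L/\kappa)$ iterations per digit for $\kappa$-strongly monotone and $L$-Lipschitz operators \cite{Tseng95}. For gradient operators, Upadhyaya et al.\ \cite{UTDT} recently obtained the factor $1-\sqrt{\kappa/L}$ with their method Prox-ITEM. This is optimal for general smooth strongly convex functions \cite{DT}, but it is slower than the Chebyshev factor $(\sqrt L-\sqrt\kappa)/(\sqrt L+\sqrt\kappa)$. The latter is known to be attainable on a Euclidean ball, where Krylov spaces remain available \cite{CD}. It is also attained by Peaceman--Rachford splitting \cite{GB}, which solves a linear system at every iteration. Our contributions are the following.

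\begin{itemize}
\item We extend Beckermann's bound from linear equations to strongly monotone affine variational inequalities on arbitrary closed convex sets (Theorem \ref{upper}). This is the main new step. The algorithm uses two inertial points, as GAME does, but it needs no extragradient correction.
\item We determine $\mathcal E_n(\Omega)$ within a factor of three for every $n\ge1$ and every admissible $\Omega$ with $\kappa>0$ (Theorem \ref{lower}). The lower half of this statement is the classical polynomial bound, which we prove for randomized methods.
\item For symmetric positive definite matrices, we find the minimax error exactly and show that it depends only on the two ends of the spectrum (Theorem \ref{two}). Hence the gains from spectral gaps that are available without constraints, as in \cite{Gouj}, cannot be guaranteed for \eqref{elm} with general $\mathbf H$.
\item For $\kappa=0$ and $\Omega\not\subset i\R$, we determine the minimax residual for all large $n$ up to absolute constants (Theorem \ref{mono}).
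\end{itemize}

\subsection{Mathematical tools}

We write $P_\K$ for the projection onto $\K$ and $N_\K$ for the normal cone. The operator $N_\K$ is monotone, and $s=P_\K(x)$ if and only if $x-s\in N_\K(s)$.

Let $\Omega$ be admissible. There is a unique conformal map $\psi$ from $\{|w|>1\}$ onto $\CC\setminus\Omega$ of the form
\[
\psi(w)=-\tau w+\psi_0+\psi_1w^{-1}+\cdots,\qquad\tau>0 .
\]
By symmetry its coefficients are real, and it maps $(1,\infty)$ decreasingly onto $(-\infty,\kappa)$. Let $\phi=\psi^{-1}$. The Green function $g=\log|\phi|$ is positive and harmonic outside $\Omega$, and it decreases when $\Omega$ is enlarged. For $\kappa>0$ we define
\[
q=q(\Omega)=1/\phi(0)=\ee^{-g(0)}\in(0,1).
\]
The Faber polynomials are defined by the expansion at infinity
\begin{equation}\label{faber}
\frac{w\psi'(w)}{\psi(w)-z}=\sum_{n\ge0}\Phi_n(z)w^{-n}.
\end{equation}
They are real, $\Phi_0=1$, $\Phi_1(z)=(\psi_0-z)/\tau$, and $\Phi_n-\phi^n$ vanishes at infinity. Because of the sign in $\psi$, they differ from the usual ones by the factor $(-1)^n$.

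\begin{lemma}[K\"ovari and Pommerenke \cite{KP}]\label{kp}
If $\Omega$ is admissible, then $|\Phi_n(z)-\phi(z)^n|\le1$ for all $z\notin\Omega$ and $n\ge1$.
\end{lemma}

By the maximum principle and the Schwarz lemma, it follows that
\begin{equation}\label{kp2}
|\Phi_n|\le2\ \text{ on }\Omega,\qquad |\Phi_n-\phi^n|\le1/|\phi|\ \text{ outside }\Omega .
\end{equation}
The next lemma is a form of the positivity property used by Delyon and Delyon \cite{DD} and by Beckermann \cite{Beck}. We include its proof.

\begin{lemma}\label{pos}
Let $\Omega$ be admissible and $W(M)\subset\Omega$. Then for all $u_0,\dots,u_n\in\R^N$,
\[
\sum_{0\le j\le k\le n}\langle\Phi_{k-j}(M)u_j,u_k\rangle\ge0 .
\]
\end{lemma}

\begin{proof}
Fix $z\in\Omega$ and $t\ge0$. By convexity, the dilation with center $z$ and ratio $\ee^t$ maps $\CC\setminus\Omega$ into itself. Hence $h_t(w)=\phi(z+\ee^t(\psi(w)-z))$ maps $\{|w|>1\}$ into itself and fixes infinity. The Schwarz lemma gives $|h_t(w)|\ge|w|=|h_0(w)|$. Differentiating $\log|h_t(w)|$ at $t=0$, we get
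\begin{equation}\label{star}
\re\frac{\psi(w)-z}{w\psi'(w)}\ge0\qquad(|w|>1,\ z\in\Omega).
\end{equation}
The function $T(w)=w\psi'(w)(\psi(w)I-M)^{-1}$ is holomorphic for $|w|>1$, and by \eqref{faber} it equals $\sum_k\Phi_k(M)w^{-k}$. Let $0\ne x\in\CC^N$, $v=T(w)x$ and $z=v^*Mv/\|v\|^2\in\Omega$. By \eqref{star},
\[
\re\,x^*T(w)x=\re\,v^*x=\|v\|^2\re\frac{\psi(w)-z}{w\psi'(w)}\ge0 .
\]
Take $w=r\ee^{i\vartheta}$ and $x=\sum_ju_j\ee^{-ij\vartheta}$, and average over $\vartheta\in[0,2\pi]$. This gives
\[
\sum_{j\le k}r^{j-k}\langle\Phi_{k-j}(M)u_j,u_k\rangle\ge0 .
\]
Letting $r\downarrow1$ completes the proof.
\end{proof}

Let $\mathcal P_n$ be the set of real polynomials $p$ of degree at most $n$ with $p(0)=1$, and put
\[
C_n(\Omega)=\min_{p\in\mathcal P_n}\max_{z\in\Omega}|p(z)|.
\]
The following facts are also classical, see \cite{GG,Nem}.

\begin{lemma}\label{poly}
Let $\Omega$ be admissible with $\kappa>0$, and let $n\ge1$. Then $C_n(\Omega)\ge q^n$. Moreover, there are a real normal matrix $G_0$ with spectrum in $\Omega$ and a real unit vector $x$ such that
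\[
\dist\bigl(x,\operatorname{span}\{G_0x,\dots,G_0^nx\}\bigr)\ge C_n(\Omega).
\]
If $\Omega\subset\R$, then $G_0$ is symmetric.
\end{lemma}

\begin{proof}
For $p\in\mathcal P_n$, the maximum principle for $p/\phi^n$ outside $\Omega$ gives $q^n\le\max_\Omega|p|$.

Let $p_*$ be a minimizer, and let $Z\subset\Omega$ be the compact set on which $|p_*|=C_n(\Omega)$. Consider the functionals $r\mapsto\re(\overline{p_*(z)}r(z))$, $z\in Z$, on the linear space $\mathcal P_n-p_*$. Their convex hull contains zero. Otherwise some $r$ would make all of them negative, and $p_*+tr$ would have a smaller maximum for small $t>0$. Thus there are points $z_1,\dots,z_k\in Z$ and convex weights $\mu_1,\dots,\mu_k$ such that
\[
\sum_j\mu_j|p(z_j)|^2=C_n(\Omega)^2+\sum_j\mu_j|p(z_j)-p_*(z_j)|^2\qquad\forall p\in\mathcal P_n .
\]
Let $G_0$ be $\operatorname{diag}(z_1,\dots,z_k)$, viewed as a real linear map on $\CC^k=\R^{2k}$, and let $x=(\sqrt{\mu_j})_j$. The left-hand side is $\|p(G_0)x\|^2$, which proves the claim.
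\end{proof}

\section{Proposed algorithm, convergence results and lower bounds}

The first of the following assumptions holds throughout this section. The second holds everywhere except in Subsection \ref{secmono}.

\begin{assumption}\label{as1}
The set $\Omega$ is admissible, and $F(x)=Mx+\xi$ with $W(M)\subset\Omega$.
\end{assumption}

\begin{assumption}\label{as2}
The number $\kappa=\min_{z\in\Omega}\re z$ is positive.
\end{assumption}

\subsection{Proposed algorithm}

The parameters of the algorithm are the Taylor coefficients at $t=0$ of two functions which depend only on $\Omega$:
\begin{equation}\label{AB}
B(t)=-\frac1{\psi(1/t)}=\sum_{n\ge1}B_nt^n,\qquad
A(t)=\frac{tB'(t)}{B(t)}=\sum_{n\ge0}A_nt^n .
\end{equation}
With $w=1/t$ we have $A(t)=w\psi'(w)/\psi(w)$. Hence \eqref{faber} becomes
\begin{equation}\label{gen}
\frac{A(t)}{1+zB(t)}=\sum_{n\ge0}\Phi_n(z)t^n .
\end{equation}
In particular, $A_n=\Phi_n(0)$ and $A_0=1$.

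\begin{algorithm}[ht]
\caption{A double inertial Faber projection algorithm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} a point $s_0\in\K$ and the coefficients \eqref{AB}. Put $y_0=s_0$.
\STATE \textbf{Main iterate:} for $n=1,2,\dots$, perform the following steps.
\STATE \texttt{Step 1:} Form the inertial points and the stepsize
\[
a_n=\frac1{A_n}\sum_{j=0}^{n-1}A_{n-j}y_j,\qquad
b_n=\frac1{B_n}\sum_{j=0}^{n-1}B_{n-j}y_j,\qquad
\lambda_n=\frac{B_n}{A_n}.
\]
\STATE \texttt{Step 2:} Project and store the correction:
\[
s_n=P_\K\bigl(a_n-\lambda_nF(b_n)\bigr),\qquad y_n=A_n(s_n-a_n).
\]
\STATE \textbf{Output:} $s_n\in\K$.
\end{algorithmic}
\end{algorithm}

We first check that the algorithm is well defined and that its stepsizes are positive.

\begin{lemma}\label{coef}
For every $n\ge1$, we have $A_n\ge q^{-n}-q>0$ and $B_n>0$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{kp2} at $z=0$. Next, $B_1=1/\tau>0$. Comparing coefficients in $tB'=AB$ gives
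\[
(n-1)B_n=\sum_{j=1}^{n-1}A_{n-j}B_j ,
\]
so the second claim follows by induction.
\end{proof}

\begin{remark}\label{special}
Algorithm \ref{alg} is related to known methods as follows.
\begin{itemize}
\item[-] If $\Omega$ is a disc with center $z_0$, then $A_n=q^{-n}$ and $B_n=q^{-n}/z_0$. Hence $a_n=b_n=s_{n-1}$, and we recover the projected gradient method with stepsize $1/z_0$.
\item[-] If $\K=\R^N$, then Lemma \ref{rep} below gives $s_n-s^*=\Phi_n(M)(s_0-s^*)/\Phi_n(0)$. This is the Faber iteration for linear equations.
\item[-] If $\Omega$ is a real interval, we obtain a projected Chebyshev iteration with two vectors of memory, see Subsection \ref{secelm}. For general $\Omega$, all the vectors $y_j$ are stored.
\end{itemize}
\end{remark}

\subsection{Linear convergence result}

Let $s^*$ be the solution of \eqref{vi}. For $n\ge1$, put
\[
v_n=\frac{a_n-s_n}{\lambda_n}-F(b_n)\in N_\K(s_n),\qquad v^*=-F(s^*)\in N_\K(s^*).
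\]
We define
\[
e_n=A_n(s_n-s^*)\quad(n\ge0),\qquad u_0=s_0-s^*,\qquad u_n=-B_n(v_n-v^*)\quad(n\ge1),
\]
and we study the sequence $H_n=\sum_{k=0}^n\langle e_k,u_k\rangle$. The next lemma explains the choice of the inertial weights. The disturbance caused by each projection is propagated by the same polynomials as the initial error.

\begin{lemma}\label{rep}
The following statements hold.
\begin{itemize}
\item[(i)] $e_n=\sum_{j=0}^n\Phi_{n-j}(M)u_j$ for all $n\ge0$.
\item[(ii)] $\langle e_n,u_n\rangle\le0$ for all $n\ge1$. Hence $\{H_n\}$ is non-increasing, with $H_0=\|s_0-s^*\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\tilde y_0=s_0-s^*$ and $\tilde y_j=y_j$ for $j\ge1$. Steps 1 and 2 give
\begin{equation}\label{conv}
e_n=\sum_{j=0}^nA_{n-j}\tilde y_j\quad(n\ge0),\qquad
B_n(b_n-s^*)=\sum_{j=0}^{n-1}B_{n-j}\tilde y_j\quad(n\ge1).
\end{equation}
Since $F$ is affine, $F(b_n)+v^*=M(b_n-s^*)$. Therefore, for $n\ge1$,
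\[
\tilde y_n=-B_n\bigl(v_n+F(b_n)\bigr)=u_n-M\sum_{j=0}^{n-1}B_{n-j}\tilde y_j .
\]
Together with $\tilde y_0=u_0$, this is the identity of formal power series
\[
(I+B(t)M)\sum_n\tilde y_nt^n=\sum_nu_nt^n .
\]
From \eqref{conv} we obtain $\sum_ne_nt^n=A(t)(I+B(t)M)^{-1}\sum_nu_nt^n$, and (i) follows from \eqref{gen}.

For (ii), Lemma \ref{coef} and the monotonicity of $N_\K$ give
\[
\langle e_n,u_n\rangle=-A_nB_n\langle s_n-s^*,v_n-v^*\rangle\le0 .\qedhere
\]
\end{proof}

We now combine the two sign conditions in Lemmas \ref{pos} and \ref{rep}. This is a passivity argument, of the kind used for optimization algorithms in \cite{LRP}.

\begin{theorem}\label{upper}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\K$ be any nonempty closed convex set. Then Algorithm \ref{alg} satisfies
\begin{equation}\label{main}
\|s_n-s^*\|\le\frac{2}{\Phi_n(0)}\|s_0-s^*\|\le\frac{2q^n}{1-q^{n+1}}\|s_0-s^*\|\qquad\forall n\ge1 .
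\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{pos} to $u_0,\dots,u_{n-1},u$, where $u\in\R^N$ is arbitrary. By Lemma \ref{rep}(i), we get
\[
0\le H_{n-1}+\langle e_n-u_n,u\rangle+\|u\|^2 .
\]
The choice $u=-(e_n-u_n)/2$ gives $\|e_n-u_n\|^2\le4H_{n-1}$. By Lemma \ref{rep}(ii),
\[
\|e_n\|^2+\|u_n\|^2\le\|e_n-u_n\|^2\le4\|s_0-s^*\|^2 .
\]
Since $e_n=\Phi_n(0)(s_n-s^*)$, this proves the first inequality. The second follows from Lemma \ref{coef}.
\end{proof}

\begin{remark}\label{resolvent}
The set $\K$ enters the proof only through the monotonicity of $N_\K$. Hence \eqref{main} also holds for the inclusion $0\in F(s)+\mathcal B(s)$ with any maximal monotone $\mathcal B$, if $P_\K$ is replaced by $(I+\lambda_n\mathcal B)^{-1}$. On the other hand, the assumption that $F$ is affine cannot be dropped. For gradients of general smooth strongly convex functions, the best factor for deterministic methods is $1-\sqrt{\kappa/L}$ \cite{DT,UTDT}, which is larger than $q([\kappa,L])$.
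\end{remark}

\subsection{Lower bounds}

We next turn a statement about subspaces into a bound for all methods. The random rotation follows the reduction to block Krylov methods of Chewi et al.\ \cite{Chewi}. We place the solution on a face of the $l_1$ ball, so that the constraint compresses the matrix to one of its diagonal blocks.

\begin{lemma}\label{red}
Let $m=m_1+m_2$ with $m_1\ge1$ and $m_2\ge0$. Let $G\in\R^{m\times m}$ have a positive definite symmetric part, and let $G_{11}$ be its leading $m_1\times m_1$ block. Let $x\in\R^{m_1}$ be a unit vector, and put $h=(G_{11}x,0)\in\R^m$. Suppose that the subspaces $S_k=S_k^1\times S_k^2\subset\R^{m_1}\times\R^{m_2}$ satisfy
\begin{equation}\label{chain}
S_k+GS_k+\R h\subset S_{k+1}\qquad(0\le k<n).
\end{equation}
Then for every $\varepsilon\in(0,1)$ and every method with $n$ evaluations, there is an instance on a unit $l_1$ ball, with $s_0\ne s^*$, such that
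\[
\E\|\hat s-s^*\|\ge(1-\varepsilon)\dist(x,S_n^1)\,\|s_0-s^*\| .
\]
Its matrix $M$ is orthogonally similar to a direct sum of copies of $G$ and the $1\times1$ matrix $(\kappa)$.
\end{lemma}

\begin{proof}
\emph{The instances.} Choose an integer $d\ge m(n+1)/\varepsilon$, and put $N=md+1$. Let $J$ be the set of the first $m_1d+1$ coordinates, let $\mathbf 1_J$ be its indicator vector, and put $s_0=\mathbf 1_J/|J|$. We have an orthogonal decomposition
\[
\R^N=V_1\oplus V_2\oplus\R s_0 .
\]
Here $V_1$ consists of the vectors supported on $J$ whose entries sum to zero, and $V_2$ consists of the vectors supported outside $J$. Thus $\dim V_i=m_id$.

We give spaces of matrices the Frobenius norm. Let $U_i:\R^{m_i\times d}\to V_i$, $i=1,2$, be independent uniformly distributed linear isometries. Together they form an isometry $U:\R^{m\times d}\to V_1\oplus V_2$. Fix a unit vector $f\in\R^d$ and a number $0<\eta\le\min\{1/|J|,1/\|G\|\}$. Write $\bar x=(x,0)\in\R^m$, and define
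\begin{gather*}
M(UX)=U(GX)\quad(X\in\R^{m\times d}),\qquad Ms_0=\kappa s_0,\\
F(s)=M(s-s_0)-\eta\,U(hf^\top)-\mathbf 1_J,\qquad s^*=s_0+\eta\,U(\bar xf^\top).
\end{gather*}
The vector $s^*$ is nonnegative and supported on $J$, and its entries sum to one. Also,
\[
F(s^*)+\mathbf 1_J=\eta\,U\bigl((G\bar x-h)f^\top\bigr)
\]
lies in $V_2$ and has norm at most one. Hence $\|F(s^*)\|_\infty=1$ and $\langle F(s^*),s^*\rangle=-1$. It follows that $s^*$ is the solution of \eqref{vi} on the unit $l_1$ ball, and $\|s_0-s^*\|=\eta$.

\emph{Exposing the rotation.} Fix the seed of the method. We generate $U$ while the method runs. At each moment, $U_i$ has been specified on a subspace $Z_i$, which is initially $\{0\}$. Conditionally on the past, the remaining parts of $U_1$ and $U_2$ are independent uniform isometries from $Z_i^\perp$ onto $V_i\cap(U_iZ_i)^\perp$. By the invariance of the uniform distribution, this property is preserved when we expose the image or the preimage of a vector determined by the past.

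Let $\Gamma_1,\dots,\Gamma_{n+1}$ be independent standard Gaussian $m\times d$ matrices. We regard the output as the $(n+1)$st point chosen by the method. When the $k$th point $s$ is chosen, we do the following for $i=1,2$.
\begin{itemize}
\item[(a)] If $s$ has a nonzero component in $V_i\cap(U_iZ_i)^\perp$, the preimage of this component has a uniform direction in $Z_i^\perp$. We generate that direction by projecting the $i$th block of $\Gamma_k$ onto $Z_i^\perp$. The space $Z_i$ is thereby enlarged by this block. After this step, $X=U^\top s\in Z_1\times Z_2$ is determined.
\item[(b)] If $k\le n$, we use fresh randomness to expose the image under $U_i$ of the $i$th block of $GX-\eta hf^\top$, and we enlarge $Z_i$ by this block. After this step, $F(s)$ is determined.
\end{itemize}
At the end, we complete $U_1$ and $U_2$ uniformly. This produces the correct joint law of $U$ and the run of the method.

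\emph{The error.} Let $\Pi$ be the orthogonal projection of $\R^d$ onto the orthogonal complement of all the rows of $\Gamma_1,\dots,\Gamma_{n+1}$. We claim that after $k$ answers, and also after the following step (a),
\begin{equation}\label{inv}
X\Pi\in\{\sigma(\Pi f)^\top:\ \sigma\in S_k\}\qquad\forall X\in Z_1\times Z_2 .
\end{equation}
This holds initially. Step (a) preserves it because $\Gamma_j\Pi=0$ for all $j$. In step (b), if $X\Pi=\sigma(\Pi f)^\top$, then
\[
(GX-\eta hf^\top)\Pi=(G\sigma-\eta h)(\Pi f)^\top .
\]
By \eqref{chain}, the $i$th block of $G\sigma-\eta h$ lies in $S_{k+1}^i$. This proves \eqref{inv} by induction.

Applying \eqref{inv} with $k=n$ to $\hat X=U^\top\hat s$, we get
\[
\|\hat s-s^*\|\ge\|(\hat X-\eta\bar xf^\top)\Pi\|\ge\eta\dist(x,S_n^1)\,\|\Pi f\| .
\]
The kernel of $\Pi$ has a rotation invariant law and dimension at most $m(n+1)$. Hence
\[
\E\|\Pi f\|\ge\E\|\Pi f\|^2\ge1-m(n+1)/d\ge1-\varepsilon .
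\]
The required inequality therefore holds on average over $U$ and the seed. By Fubini's theorem, it holds for some fixed $U$.
\end{proof}

\begin{theorem}\label{lower}
Let $\Omega$ be admissible with $\kappa>0$. Then for every $n\ge1$,
\[
q^n\le\mathcal E_n(\Omega)\le(2+q)\,q^n .
\]
The lower bound remains valid if $M$ is required to be normal and $\K$ is the unit $l_1$ ball.
\end{theorem}

\begin{proof}
Take $G_0$ and $x$ from Lemma \ref{poly}. Apply Lemma \ref{red} with $m_2=0$, $G=G_0$ and $S_k=\operatorname{span}\{G_0x,\dots,G_0^kx\}$, where $S_0=\{0\}$. The resulting matrices are normal with spectrum in $\Omega$, so $W(M)\subset\Omega$. Letting $\varepsilon\downarrow0$, we get $\mathcal E_n(\Omega)\ge C_n(\Omega)\ge q^n$.

For the upper bound we argue as in \cite{Beck}. If $(2+q)q^n\ge1$, it suffices to return $s_0$. Otherwise $1-q^{n+1}>2/(2+q)$, and the claim follows from \eqref{main}.
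\end{proof}

For a real interval, the gap between the bounds disappears. If $\Omega=[\kappa,L]$ with $0<\kappa<L$, then
\[
\psi(w)=\frac{L+\kappa}2-\frac{L-\kappa}4\Bigl(w+\frac1w\Bigr),\qquad
q=\frac{\sqrt L-\sqrt\kappa}{\sqrt L+\sqrt\kappa},\qquad
B(t)=\frac{4t}{(L-\kappa)(1-qt)(1-t/q)} .
\]
Consequently,
\begin{equation}\label{cheb}
A_n=q^{-n}+q^n,\qquad B_n=\frac{q^{-n}-q^n}{\sqrt{\kappa L}}\qquad(n\ge1).
\end{equation}
Chebyshev's theorem states that $C_n([\kappa,L])=2/(q^{-n}+q^n)$. The next result shows that, under the $l_1$ constraint, two eigenvalues already force this error.

\begin{theorem}\label{two}
Let $0<\kappa<L$, and let $\Sigma$ be any set with $\{\kappa,L\}\subset\Sigma\subset[\kappa,L]$. Consider the problems \eqref{vi} in which $M$ is symmetric with spectrum in $\Sigma$. For every $n\ge1$, the minimax relative error of methods with $n$ evaluations on this class is exactly
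\[
\frac{2q^n}{1+q^{2n}},\qquad q=\frac{\sqrt L-\sqrt\kappa}{\sqrt L+\sqrt\kappa}.
\]
The value is the same when $\K$ is restricted to unit $l_1$ balls. Algorithm \ref{alg} with $\Omega=[\kappa,L]$ attains it for all $n$ simultaneously.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{upper} and \eqref{cheb}. For the lower bound, take the symmetric matrix $G_0$ and the vector $x$ given by Lemma \ref{poly} for $[\kappa,L]$. We use the dilation of Halmos \cite{Halmos},
\[
G=\begin{pmatrix}G_0&D\\ D&(L+\kappa)I-G_0\end{pmatrix},\qquad
D=\bigl((LI-G_0)(G_0-\kappa I)\bigr)^{1/2}.
\]
Since $D$ commutes with $G_0$, we have $\bigl(G-\frac{L+\kappa}2I\bigr)^2=\bigl(\frac{L-\kappa}2\bigr)^2I$. Hence $G$ is symmetric with spectrum in $\{\kappa,L\}$.

Let $Y_k=\operatorname{span}\{G_0x,\dots,G_0^kx\}$, with $Y_0=Y_{-1}=\{0\}$, and put $S_k=Y_k\times DY_{k-1}$. These spaces are nested, and $h=(G_0x,0)\in S_1$. For $u\in Y_k$ and $v\in Y_{k-1}$, we have
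\[
G\begin{pmatrix}u\\ Dv\end{pmatrix}
=\begin{pmatrix}G_0u+D^2v\\ D\bigl(u+(L+\kappa)v-G_0v\bigr)\end{pmatrix}\in Y_{k+1}\times DY_k ,
\]
because $D^2$ is a quadratic polynomial in $G_0$. Thus \eqref{chain} holds. Since $\dist(x,Y_n)\ge C_n([\kappa,L])$, Lemma \ref{red} completes the proof.
\end{proof}

\begin{remark}
The constraint is essential in Theorem \ref{two}. If $\K=\R^N$ and $\Sigma=\{\kappa,L\}$, two gradient steps with stepsizes $1/L$ and $1/\kappa$ give the exact solution. Note also that our hard instances have a dimension which grows with $n$, and that they start at the center of a face of the ball. Their error is measured against the initial Euclidean distance. Bounds in terms of the $l_1$ radius, such as that of Ouyang \cite{Ouyang}, concern a different normalization.
\end{remark}

\subsection{Result without strong monotonicity}\label{secmono}

Suppose now that $\kappa=0$, so that $0\in\Omega$, and that $VI(F,\K)\ne\emptyset$. The stopping test of GAME uses a projection residual. We put $\ell=\max_{z\in\Omega}|z|$ and measure
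\[
\res(s)=\ell\,\bigl\|s-P_\K\bigl(s-F(s)/\ell\bigr)\bigr\| .
\]
Let $\mathcal R_n(\Omega)$ be the minimax value of $\E\res(\hat s)/\dist(s_0,VI(F,\K))$ for methods with $n$ evaluations, over all such instances in which $s_0$ is not a solution. Define the positive increasing function
\[
\omega(t)=-\psi(\ee^t),\qquad t>0 .
\]
The shifted set $\Omega+\omega(t)$ has the conformal map $\psi+\omega(t)$, so
\begin{equation}\label{shift}
q(\Omega+\omega(t))=\ee^{-t}.
\end{equation}
The upper bound below combines Theorem \ref{upper} with increasing regularization, an idea due to Allen-Zhu \cite{AZ}.

\begin{theorem}\label{mono}
There is an absolute constant $C$ with the following property. If $\Omega$ is admissible with $\kappa=0$, then
\[
\mathcal R_n(\Omega)\le C\,\omega(1/n)\qquad\forall n\ge1,
\]
and this bound is attained by a deterministic method with at most $n$ projections. Conversely,
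\[
\mathcal R_n(\Omega)\ge\frac{\omega(1/n)}{7\ee}\qquad\text{whenever }\omega(1/n)\in\Omega .
\]
The last condition holds for all large $n$ unless $\Omega\subset i\R$.
\end{theorem}

\begin{proof}
We first estimate the growth of $\omega$. Since $0\in\Omega$, the expansion \eqref{faber} at $z=0$ holds for all $|w|>1$. By \eqref{kp2},
\[
\frac{\omega'(t)}{\omega(t)}=\sum_{k\ge0}\Phi_k(0)\ee^{-kt}\le\coth(t/2).
\]
Hence $\omega(t)/\sinh^2(t/2)$ is non-increasing, and its limit at infinity is $4\tau$. Also, $|z|=\tau|\Phi_1(z)-\Phi_1(0)|\le4\tau$ on $\Omega$, so $\ell\le4\tau$. It follows that
\begin{equation}\label{growth}
\omega(1)\ge\frac\ell4,\qquad \frac{\omega(t')}{\omega(t)}\le\frac54\Bigl(\frac{t'}t\Bigr)^2\quad(0<t\le t'\le1).
\end{equation}

Let $\mathcal T=F+N_\K$, which is maximal monotone, and let $J_\sigma=(I+\mathcal T/\sigma)^{-1}$ for $\sigma>0$. Both $J_\sigma$ and $I-J_\sigma$ are nonexpansive. If $v\in\mathcal T(s)$, then $s=J_\sigma(s+v/\sigma)$ and $s=P_\K(s-F(s)/\ell+v/\ell)$. Therefore
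\begin{equation}\label{yos}
\sigma\|s-J_\sigma s\|\le\|v\|,\qquad\res(s)\le\|v\|\qquad(v\in\mathcal T(s)).
\end{equation}
Since $\|M\|\le2\ell$, the function $\res$ is $4\ell$-Lipschitz.

\emph{Upper bound.} Put $R=\dist(s_0,VI(F,\K))$. If $n\le5$, we return $s_0$, and the claim follows from $\res(s_0)\le4\ell R$ and \eqref{growth}. Otherwise, let $k\ge0$ be the largest integer with $6\cdot2^k\le n$. Put $x_0=s_0$ and $\sigma_j=\omega(2^{j-k})$ for $0\le j\le k$.

At stage $j$, we apply $(j+2)2^{k-j}$ iterations of Algorithm \ref{alg} to the operator $s\mapsto F(s)+\sigma_j(s-x_j)$, with the set $\Omega+\sigma_j$ and the starting point $x_j$. We call the result $x_{j+1}$. The total number of iterations is at most $6\cdot2^k\le n$. The exact solution at stage $j$ is $\bar x_j=J_{\sigma_j}x_j$. By \eqref{main} and \eqref{shift},
\[
\|x_{j+1}-\bar x_j\|\le\eta_j\|x_j-\bar x_j\|,\qquad\eta_j=\frac2{\ee^{j+2}-1},\qquad\sum_{j\ge0}\eta_j<\frac12 .
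\]
Let $r_j=\sigma_j\|x_j-\bar x_j\|$. This is the norm of an element of $\mathcal T(\bar x_j)$. We have $r_0\le\sigma_0R$, because $I-J_{\sigma_0}$ is nonexpansive and vanishes on $VI(F,\K)$. For $j<k$, we use \eqref{yos} at $\bar x_j$ and then \eqref{growth} to get
\[
r_{j+1}\le r_j+\sigma_{j+1}\|x_{j+1}-\bar x_j\|\le(1+5\eta_j)r_j .
\]
Thus $r_k\le\ee^{5/2}\sigma_0R$. Since $\sigma_k\ge\ell/4$, we obtain
\[
\res(x_{k+1})\le r_k+4\ell\eta_kr_k/\sigma_k\le9\ee^{5/2}\sigma_0R .
\]
Finally, $1/n\le2^{-k}<12/n$, so \eqref{growth} gives $\sigma_0\le180\,\omega(1/n)$.

\emph{Lower bound.} Let $\sigma=\omega(1/n)\in\Omega$. By convexity, $\Omega'=(\Omega+\sigma)/2\subset\Omega$. Since $q$ is invariant under scaling, $q(\Omega')=\ee^{-1/n}$. Operators with $W(M)\subset\Omega'$ are $\sigma/2$-strongly monotone. For any $s\in\R^N$, put $c=P_\K(s-F(s)/\ell)$. Then
\[
\ell(s-c)+F(c)-F(s)\in\mathcal T(c),
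\]
and this vector has norm at most $3\res(s)$. Hence $\|c-s^*\|\le6\res(s)/\sigma$. As $\sigma\le\ell$, it follows that $\|s-s^*\|\le7\res(s)/\sigma$. Theorem \ref{lower} now gives
\[
\mathcal R_n(\Omega)\ge\frac\sigma7\,\mathcal E_n(\Omega')\ge\frac\sigma{7\ee}.
\]
If $\Omega\not\subset i\R$, then $\Omega$ contains an interval $[0,a]$ with $a>0$. Since $\omega(1/n)\to0$, the last statement follows.
\end{proof}

\section{Examples}

In this section, we evaluate the preceding bounds. All comparisons are between worst-case guarantees, and no numerical experiments are reported.

\subsection{Comparison of algorithms}

We begin with the affine operators that are strongly monotone and Lipschitz. They satisfy the assumptions on $F$ in the linear convergence theorem of \cite[Section 3.3]{AJO}.

\begin{corollary}\label{segment}
Let $0<\kappa<L$ and $\gamma=\arccos(\kappa/L)$. For affine, $\kappa$-strongly monotone and $L$-Lipschitz operators, the minimax relative error after $n\ge1$ evaluations lies between $q^n$ and $3q^n$, where
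\[
q=2\sin\frac{\pi\gamma}{4\pi-2\gamma}=1-\frac4{3\sqrt3}\,\frac\kappa L+O\Bigl(\frac{\kappa^2}{L^2}\Bigr).
\]
\end{corollary}

\begin{proof}
Each matrix in the class has its numerical range in $\Omega=\{\re z\ge\kappa,\ |z|\le L\}$. Each normal matrix with spectrum in $\Omega$ belongs to the class. Hence Theorem \ref{lower} applies.

The value of $q(\Omega)$ was found in \cite{BGT}, and we recall the computation. The map $\zeta=(z-L\ee^{-i\gamma})/(z-L\ee^{i\gamma})$ sends the exterior of $\Omega$ onto the sector $-\pi<\arg\zeta<\pi-\gamma$, with $\infty\mapsto1$ and $0\mapsto\ee^{-2i\gamma}$. Put $p=\pi/(2\pi-\gamma)$. Then $(\ee^{i\pi}\zeta)^p$ maps this sector onto the upper half-plane, and
\[
q=\left|\frac{\ee^{ip(\pi-2\gamma)}-\ee^{ip\pi}}{\ee^{ip(\pi-2\gamma)}-\ee^{-ip\pi}}\right|
=\frac{\sin(p\gamma)}{\sin(p(\pi-\gamma))}=2\sin\frac{p\gamma}2 .
\]
The expansion follows from $\gamma=\pi/2-\kappa/L+O(\kappa^3/L^3)$.
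\end{proof}

In particular, no rule for the inertial parameters, the relaxation or the stepsize lets GAME guarantee a relative error below $q^{2n}$ after $n$ iterations. For comparison, the contraction estimate in \cite[Section 3.3]{AJO} without inertia is $(1-\rho\epsilon)^{1/2}$ per iteration, with $\rho\le1/2$ and $\epsilon\le\kappa/L$. This corresponds to an exponent of at most about $\kappa/(8L)$ per evaluation. The optimal exponent for affine operators is about $0.77\kappa/L$.

The gain is larger when the skew-symmetric part $S$ of $M$ is controlled by its symmetric part $Q\succeq0$. For $0\le\theta<\pi/2$, the condition
\[
|\langle Sx,y\rangle|\le\tan\theta\,\langle Qx,x\rangle^{1/2}\langle Qy,y\rangle^{1/2}\qquad\forall x,y\in\R^N
\]
says that $W(M)$ lies in the sector $|\arg z|\le\theta$. For $0\le\theta\le\pi/2$ and $0\le\kappa<L$, we define
\[
\Omega_{\theta,\kappa}=\{r\ee^{i\vartheta}:\ 0\le r\le L,\ |\vartheta|\le\theta,\ r\cos\vartheta\ge\kappa\},\qquad\nu=2-\frac{2\theta}\pi\in[1,2].
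\]

\begin{corollary}\label{sector}
The following statements hold with absolute implied constants.
\begin{itemize}
\item[(i)] If $0<\kappa\le L/2$ and $0<\varepsilon\le1/2$, the least $n$ with $\mathcal E_n(\Omega_{\theta,\kappa})\le\varepsilon$ is $\Theta\bigl((L/\kappa)^{1/\nu}\log(1/\varepsilon)\bigr)$.
\item[(ii)] For $n\ge3$, we have $\mathcal R_n(\Omega_{\theta,0})=\Theta(Ln^{-\nu})$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $g_\kappa$ be the Green function for $\Omega_{\theta,\kappa}$. This set contains the symmetric lens with vertices $\kappa$ and $L$ and interior angle $2\theta$, which is a segment when $\theta=0$. The exterior of the lens is mapped onto $\{|w|>1\}$ by $(1+\zeta^{1/\nu})/(1-\zeta^{1/\nu})$, where $\zeta=(z-\kappa)/(z-L)$. Hence
\begin{equation}\label{gup}
g_\kappa(-\sigma)\le2\artanh\left(\Bigl(\frac{\sigma+\kappa}{\sigma+L}\Bigr)^{1/\nu}\right)\qquad(\sigma>-\kappa).
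\end{equation}

If $u$ is positive and harmonic in the right half-plane, then $u(x)/x$ is non-increasing for $x>0$, by the Poisson representation. We apply this to $u(\zeta)=g_0(-\zeta^\nu)$. Comparison with the disc $|z|\le L$ gives $g_0(-\ee L)\ge1$, and therefore
\begin{equation}\label{glow}
g_0(-\sigma)\ge\Bigl(\frac\sigma{\ee L}\Bigr)^{1/\nu}\qquad(0<\sigma\le\ee L).
\end{equation}
For $\kappa>0$, the same fact applied to $u(\zeta)=g_\kappa(\kappa-\zeta)$ gives $g_\kappa(0)\ge\frac12g_\kappa(-\kappa)\ge\frac12g_0(-\kappa)$. Thus
\[
\tfrac16(\kappa/L)^{1/\nu}\le\log(1/q)\le2\artanh\bigl((\kappa/L)^{1/\nu}\bigr),
\]
and (i) follows from Theorem \ref{lower}.

For $\kappa=0$, we have $g_0(-\omega(t))=t$. Hence \eqref{gup} and \eqref{glow} give
\[
L\tanh^\nu(t/2)\le\omega(t)\le\ee Lt^\nu\qquad(0<t\le1).
\]
In particular, $\omega(1/n)\in[0,L]\subset\Omega_{\theta,0}$ for $n\ge3$. Now (ii) follows from Theorem \ref{mono}.
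\end{proof}

The orders $n^{-2}$ and $n^{-1}$ at the two ends of (ii) were already known to be attainable with constraints \cite{LPR,COZ}. We do not know of earlier projection methods with the intermediate orders in (i) or (ii). For example, when $\theta=\pi/4$, the optimal cost per digit has order $(L/\kappa)^{2/3}$ and the optimal residual has order $n^{-3/2}$. Table \ref{tab} summarizes the linear rates.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Class of matrices & Earlier bound with constraints & Optimal value\\
\midrule
Symmetric & $\sqrt{\kappa/L}$ \cite{UTDT} & $2\sqrt{\kappa/L}$\\
Sector, fixed $0<\theta<\pi/2$ & order $\kappa/L$ \cite{Tseng95} & order $(\kappa/L)^{\pi/(2\pi-2\theta)}$\\
Strongly monotone, Lipschitz & order $\kappa/L$ \cite{Tseng95} & $\frac{4}{3\sqrt3}\,\kappa/L$\\
\bottomrule
\end{tabular}
\caption{Decrease of the logarithm of the error per evaluation, to leading order as $\kappa/L\to0$. The earlier bounds also hold for nonlinear operators.}\label{tab}
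\end{table}

\subsection{Training of ELM with Algorithm \ref{alg}}\label{secelm}

Suppose that $\kappa I\preceq\mathbf H^\top\mathbf H\preceq LI$ with $0<\kappa<L$, and let $q=(\sqrt L-\sqrt\kappa)/(\sqrt L+\sqrt\kappa)$. By \eqref{cheb}, the sums in Step 1 depend only on
\[
p_n=\sum_{j<n}q^jy_j,\qquad r_n=\sum_{j<n}q^{2n-j}y_j .
\]
Starting from $p_1=s_0$ and $r_1=q^2s_0$, the algorithm for \eqref{elm} becomes
\begin{align*}
&a_n=\frac{p_n+r_n}{1+q^{2n}},\qquad b_n=\frac{p_n-r_n}{1-q^{2n}},\qquad\lambda_n=\frac{1-q^{2n}}{(1+q^{2n})\sqrt{\kappa L}},\\
&s_n=P_\K\bigl(a_n-\lambda_n\mathbf H^\top(\mathbf Hb_n-\boldsymbol y)\bigr),\qquad d_n=(1+q^{2n})(s_n-a_n),\\
&p_{n+1}=p_n+d_n,\qquad r_{n+1}=q^2(r_n+d_n).
\end{align*}
Each iteration uses one gradient and one projection, as in FISTA. By Theorem \ref{two}, the guarantee $2q^n/(1+q^{2n})$ cannot be improved for any $n$ over all such $\mathbf H$ and $\boldsymbol y$. The bound of Prox-ITEM is attained on quadratics \cite[Remark 2.2]{UTDT}. Thus, for small $\kappa/L$ and high accuracy, the iteration above needs about half as many steps in the worst case.

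By Remark \ref{resolvent}, the same guarantee holds for the LASSO objective $\frac12\|\mathbf H\boldsymbol\beta-\boldsymbol y\|^2+\lambda\|\boldsymbol\beta\|_1$, with $P_\K$ replaced by shrinkage at the level $\lambda\lambda_n$. We note that the lower bound ranges over all matrices $\mathbf H$ with the given spectral bounds. It does not describe the typical behavior of a random sigmoid layer.

\section{Conclusion}

For strongly monotone affine variational inequalities with numerical range in a known admissible set, we determined the dimension-free minimax error within a factor of three. The optimal rate is the classical rate for linear equations, and a double inertial method attains it with one evaluation and one projection per iteration. For symmetric positive definite matrices the method is exactly minimax, and two eigenvalues on the $l_1$ ball are already as hard as a whole interval. Unlike GAME, the algorithm needs information on the operator in advance, and for general $\Omega$ it stores all past corrections. We leave open whether the same bound can be reached by a self-adaptive method, and what the exact value of $\mathcal E_n(\Omega)$ is when $\Omega$ is not a real interval.

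\end{document}
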